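\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\CMS}{C_{\mathrm{MS}}}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Limits of Message-Splitting Partial Decode-Forward in Gaussian Networks with $N$ Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical partial decode-forward splits the message into independent parts and lets each relay forward only the parts that it has decoded. We bound the rates of all such message-splitting schemes at once, for any number of parts and any channel codes. The setting is a Gaussian network with one source, one destination, $N$ full-duplex relays, single antennas and fixed directed gains. We measure the loss by the worst-case ratio of the capacity to the best message-splitting rate, ignoring additive terms that depend only on $N$. When each node hears at most $d\geq2$ others, this ratio is exactly $d$. In the worst case, therefore, no message-splitting scheme improves on separating the transmitters and routing. With $N$ relays the ratio is at least of order $\sqrt N/\log^2N$, against a known upper bound of $\lfloor N/2\rfloor+1$. For layered networks it is at most $2$ with three hops and unbounded with four hops.
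\end{abstract}

%----------------------------------------------------
\section{Introduction}
Partial decode-forward goes back to the work of Cover and El Gamal \cite{cover} on the three-node relay channel. The relay decodes one part of the message, and the other part travels directly to the destination. In \cite{xie} and \cite{kramer}, full decode-forward is extended to many relays. In \cite{ghabeli07} and \cite{ghabeli09}, Ghabeli and Aref let different relays decode different parts, and for two relays they treat every way of sharing the parts. In \cite{tang}, Tang and Vu give a scheme for $N$ relays with one common part and a private part for each receiving node. The natural end point of this line of work has one part for every subset of the relays, together with the best possible channel codes. We ask how close that scheme comes to capacity.

Several results suggest that it might come close. In a wired unicast network, splitting the message over paths is optimal. In \cite{chern}, Chern and \"Ozg\"ur show that message splitting is within $O(\log N)$ bits of the capacity of the Gaussian diamond network, and in \cite{li}, Li and Kim extend this to two-hop multicast. In \cite{kannan}, Kannan and Viswanath show that routing over local channel codes is approximately optimal in several classes of bidirectional networks. Moreover, a single source can give the same part to many relays, which can then cancel each other's interference.

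However, the schemes known to achieve a constant gap in every Gaussian network use other relay operations. Quantize-map-forward \cite{adt} and noisy network coding \cite{nnc} forward quantized observations. In distributed decode-forward \cite{ddf}, the relays recover indices prepared by the source, and these indices need not be parts of the message. In \cite{adt}, Avestimehr, Diggavi and Tse use a four-relay deterministic example to argue that relays must sometimes forward combinations of bits. An example of fixed size can show only a bounded loss factor, because Ezzeldin, Sengupta and Fragouli \cite{ezzeldin} prove that the best single route loses at most a factor $\lfloor N/2\rfloor+1$, up to an additive constant. For networks of degree $d$, a guarantee of order $1/d^2$ of the cut-set bound is given in \cite{adt}. To our knowledge, it has been open whether message splitting always achieves a constant fraction of the unicast capacity at high signal-to-noise ratio.

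In this paper, we show that it does not. We first prove an upper bound that holds for every message-splitting code, including codes that use cooperative beamforming, dirty paper coding or interference alignment. We then obtain three results on the worst-case loss factor, each up to additive terms that depend only on $N$.
\begin{itemize}
\item When every node hears at most $d\geq2$ others, the factor is exactly $d$ (Theorem~\ref{thm:degree}).
\item With $N$ relays, the factor is $\Omega(\sqrt N/\log^2N)$ (Theorem~\ref{thm:size}).
\item For layered networks, the factor is at most $2$ with three hops and infinite with four (Theorem~\ref{thm:hops}).
\end{itemize}
The networks that exhibit these losses have one-way links and specially chosen gains. We claim no such loss for generic or reciprocal gains, and we do not close the gap between $\sqrt N$ and $N$.

The upper bound adapts the acyclic decoding argument of index coding \cite{baryossef}. The fact that rational gains can obstruct interference alignment is due to Etkin and Ordentlich \cite{etkin}. In those problems it is fixed in advance who knows each message. Here the code chooses which relays share each part, and the main task is to show that every choice is expensive somewhere in the network.

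%----------------------------------------------------
\section{Preliminaries}
\subsection{Gaussian Relay Networks}
Node $0$ is the source, nodes $1,\dots,N$ are causal full-duplex relays with $N\geq1$, and node $N+1$ is the destination. Node $k\in[1:N+1]$ receives
\begin{align*}
Y_k=\sum_{j=0}^{N}g_{jk}X_j+Z_k.
\end{align*}
The real gains $g_{jk}$ are fixed and known to all nodes, with $g_{kk}=0$. The noises are independent $\mathcal N(0,1)$, and every transmitted sequence satisfies $\|X_j^n\|^2\leq nP$. Codes and the capacity $C$ are defined as in \cite{egk}. Logarithms are to base $2$.

Let $\Omega$ be a set of nodes that contains the source but not the destination, and let $G_\Omega=(g_{jk})_{j\in\Omega,k\notin\Omega}$. Every input covariance is at most $(N+1)PI$, so the cut-set bound \cite{egk} gives
\begin{align}\label{cutset}
C\leq\tfrac12\log\det\left(I+(N+1)P\,G_\Omega G_\Omega^{\mathsf T}\right).
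\end{align}

\subsection{Message-Splitting Codes}
In a \emph{message-splitting code} with error $\epsilon$, the message $M$ is a tuple of independent uniform parts. Each relay $k$ is assigned some of the parts, which it is said to \emph{hold}. It also has a codeword $x_k^n(M)$ that meets the power constraint and depends only on the parts it holds. The source sends an arbitrary codeword $x_0^n(M)$ of power at most $P$. With probability at least $1-\epsilon$, all of the following occur:
\begin{itemize}
\item Every relay $k$ recovers the parts it holds from $Y_k^n$.
\item Every relay $k$ transmits $x_k^n(M)$.
\item The destination recovers $M$.
\end{itemize}
A rate $R$ is achievable by message splitting if there are such codes with $n\to\infty$, $\epsilon\to0$ and rates tending to $R$. The supremum of these rates is $\CMS$.

The definition does not restrict the number of parts, the codebooks or the decoding rules. A relay may code across all the parts that it holds. A block Markov scheme is viewed as one long code, in which the parts of different blocks are different parts. Hence $\CMS$ is at least the decode-forward and partial decode-forward rates of \cite{cover,xie,kramer,ghabeli07,ghabeli09,tang,chern,li}, for every relay order and input distribution. The definition excludes a relay that forwards a function of parts which it cannot decode.

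\subsection{Definitions and Notation}
\begin{itemize}
\item Node $k$ \emph{hears} node $j$ if $g_{jk}\neq0$. A network has \emph{degree} $d$ if every node hears at most $d$ nodes.
\item A network is \emph{layered with $h$ hops} if its nodes form $h+1$ consecutive layers and each node hears only nodes of the preceding layer. The source alone forms the first layer, and the destination alone forms the last.
\item The \emph{loss factor} of a class of networks is the infimum of the numbers $\rho\geq1$ for which some finite function $\gamma$ satisfies
\begin{align*}
C\leq\rho\,\CMS+\gamma(N)
\end{align*}
for all networks in the class and all $P$. The term $\gamma(N)$ discards losses that come only from power gains at low signal-to-noise ratio.
\item The source and the destination hold every part. We merge all parts that have the same set $V$ of holders into one part $M_V$, of rate $R_V$.
\item For a function $f$ of $V$, we write $\tot f=\sum_VR_Vf(V)$.
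\item We write $\Gamma_m=\frac12\log(1+m^2P)$.
\end{itemize}

%----------------------------------------------------
\section{A Bound for All Message-Splitting Schemes}
The idea is that one noisy linear combination of the inputs can stand in for many receivers in turn. Fix a vector $c=(c_0,\dots,c_N)\in\mathbb R^{N+1}$. For each receiving node $k$, let
\begin{align*}
E_k=\{j\in[0:N]:g_{jk}\neq c_j\}.
\end{align*}
Fix also a list $k_1,\dots,k_L$ of receiving nodes. We call a set $V$ \emph{exposed} if, for some $i$,
\begin{align}\label{exposed}
k_i\in V\quad\text{and}\quad V\cap(E_{k_1}\cup\dots\cup E_{k_i})=\emptyset.
\end{align}

\begin{thm}\label{thm:bound}
Suppose that $R$ is achievable by message splitting. Then there are numbers $R_V\geq0$ with sum $R$, indexed by the node sets $V\supseteq\{0,N+1\}$, such that for every vector $c$ and every list,
\begin{align}\label{bound}
\sum_{V\ \mathrm{exposed}}R_V\leq\tfrac12\log\left(1+\|c\|_1^2P\right).
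\end{align}
\end{thm}

\begin{proof}
Fix a code with error $\epsilon$, a vector $c$ and a list. Let $\mathcal F$ be the family of exposed sets. We construct an observer who decodes all the parts in $\mathcal F$.

\subsection{The Observer}
Let $Z^n$ be a standard Gaussian vector independent of $M$. The observer is given the parts outside $\mathcal F$ and the signal
\begin{align*}
Y_*^n=\sum_jc_jx_j^n(M)+Z^n.
\end{align*}
Using the same noise, define
\begin{align}
\tilde Y_k^n&=\sum_jg_{jk}x_j^n(M)+Z^n\nonumber\\
&=Y_*^n+\sum_{j\in E_k}(g_{jk}-c_j)x_j^n(M).\label{simulate}
\end{align}
When the code succeeds, node $k$ receives $\sum_jg_{jk}x_j^n(M)+Z_k^n$ and decodes correctly. Its decoder therefore fails on that sequence with probability at most $\epsilon$. Jointly with $M$, that sequence has the same law as $\tilde Y_k^n$. By the union bound, with probability at least $1-L\epsilon$ the decoder of $k_i$ is correct on $\tilde Y_{k_i}^n$ for every $i$. We work on this event.

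\subsection{Decoding}
Suppose that the observer knows all parts held by $k_1,\dots,k_{i-1}$. Take $j\in E_{k_i}$ and a part $M_V$ with $j\in V$.
\begin{itemize}
\item If $V$ is not exposed, the observer was given $M_V$.
\item If $V$ is exposed, it satisfies (\ref{exposed}) at some index $i'$. Since $V$ meets $E_{k_i}$, we have $i'<i$. Then $M_V$ is held by $k_{i'}$ and is already known.
\end{itemize}
Thus the observer can compute $x_j^n(M)$ for every $j\in E_{k_i}$. It forms $\tilde Y_{k_i}^n$ by (\ref{simulate}) and runs the decoder of $k_i$. By induction it recovers every part held by a listed node, and these include all exposed parts.

\subsection{Rate Bound}
Let $R_{\mathcal F}$ be the total rate of the exposed parts. The parts are independent, so Fano's inequality gives
\begin{align*}
(1-L\epsilon)nR_{\mathcal F}&\leq1+I(M_{\mathcal F};Y_*^n|M_{\mathcal F^c})\\
&\leq1+\tfrac n2\log\left(1+\|c\|_1^2P\right).
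\end{align*}
The last step uses $\|\sum_jc_jx_j^n\|^2\leq n\|c\|_1^2P$. There are only $2^N$ sets $V$, so all the rates $R_V$ converge along a subsequence of codes. This subsequence does not depend on $c$ or on the list, and the limits satisfy (\ref{bound}).
\end{proof}

\subsection{Special Networks}
A \emph{block} of size $m\geq2$ consists of $m$ transmitters and $m$ other nodes, its receivers, which hear only these transmitters. Both groups are labeled by $[1:m]$. We use two kinds:
\begin{align*}
\text{triangular block:}\quad&Y_i=\textstyle\sum_{j\leq i}X_j+Z_i,\\
\text{complement block:}\quad&Y_i=\textstyle\sum_{j\neq i}X_j+Z_i.
\end{align*}
Both gain matrices are invertible. Given $V$, let $A$ and $B$ be the sets of labels of the transmitters and of the receivers of the block that lie in $V$.

\begin{cor}\label{cor}
The numbers $R_V$ of Theorem~\ref{thm:bound} have the following properties.
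\begin{itemize}
\item[(a)] If $R_V>0$ and $k\in V\setminus\{0\}$, then $k$ hears a node of $V$.
\item[(b)] If $k$ hears only one node, with gain $1$, then $\tot{\mathbf 1\{k\in V\}}\leq\Gamma_1$.
\item[(c)] In a triangular block,
\begin{align*}
\tot{\mathbf 1\{B\neq\emptyset,\ |A|=1\}}\leq\Gamma_m.
\end{align*}
\item[(d)] In a complement block, with the convention $0/0=0$,
\begin{align*}
\tot{\frac{|B\setminus A|}{|A\cup B|}}\leq\Gamma_m.
\end{align*}
\end{itemize}
\end{cor}

\begin{proof}
For (a) and (b), list only the node $k$. In (a), take $c=0$, so that $E_k$ is the set of nodes heard by $k$. In (b), take $c_j=g_{jk}$, so that $E_k=\emptyset$.

For (c) and (d), let $c$ be $1$ on the transmitters of the block and $0$ elsewhere. In (c), list the receivers in the order $m,m-1,\dots,1$. For receiver $i$, the union in (\ref{exposed}) consists of the transmitters with labels above $i$. Suppose that $R_V>0$, $i\in B$ and $A=\{j\}$. Then $j\leq i$ by (a), so $V$ is exposed.

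In (d), the set $E$ of receiver $i$ consists of transmitter $i$ alone. List the receivers in a uniformly random order, as in the Caro--Wei argument \cite{alon}. The set $V$ is exposed whenever the first label of $A\cup B$ in this order lies in $B\setminus A$. This has probability $|B\setminus A|/|A\cup B|$. Averaging (\ref{bound}) over the order proves (d).
\end{proof}

%----------------------------------------------------
\section{The Loss in Gaussian Relay Networks}
\subsection{Test Networks}
Let $H_1,\dots,H_D$ be $K\times K$ matrices of zeros and ones, each invertible over the reals. Their \emph{test network} is built as follows.
\begin{itemize}
\item There are $K$ feeder relays, followed by layers $0,\dots,D$ of $K$ relays each. All layers use the same $K$ labels.
\item Each relay of layer $0$ hears only its own feeder, with gain $1$.
\item For $l\in[1:D]$, layer $l$ hears only layer $l-1$, through the gain matrix $H_l$. We call this hop $l$.
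\item The source reaches the feeders through a tree, and layer $D$ reaches the destination through another tree. All tree links have gain $g$.
\end{itemize}
The trees may be stars, or they may be binary trees made of additional relays. For each $P>1$, we choose $g$ so large that every tree link can carry $\frac K2\log P$ bits per channel use, even when the nodes heard by one receiver take turns. The number of nodes does not depend on $P$. Let $V_l$ be the set of labels of the relays of layer $l$ that lie in $V$.

\begin{lem}\label{lem:test}
A test network has $C\geq\frac K2\log P$. The numbers $R_V$ of Theorem~\ref{thm:bound} satisfy $V_D\neq\emptyset$ whenever $R_V>0$, and
\begin{align}\label{storage}
\tot{|V_0|}\leq K\Gamma_1.
\end{align}
\end{lem}

\begin{proof}
We use the compute-and-forward theorem of Nazer and Gastpar \cite{nazer} in the following form. Let the gain matrix $H$ have integer entries, and let each transmitter have a message over $\mathbb F_p$ of rate below $\frac12\log P$. Then each receiver can reliably decode the combination of the messages given by its row of $H$ modulo $p$. The prime $p$ tends to infinity with the block length.

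Give each feeder its own message, and let every relay in the layers forward the combination that it decodes. The destination obtains $H_D\cdots H_1$ times the message vector. For large $p$ this matrix is invertible modulo $p$, which proves the bound on $C$.

Applying Corollary~\ref{cor}(a) from the destination back through its tree gives $V_D\neq\emptyset$. Summing Corollary~\ref{cor}(b) over layer $0$ gives (\ref{storage}).
\end{proof}

For fixed $m$, the ratio of $\Gamma_m$ to $\frac12\log P$ tends to $1$ as $P\to\infty$. Hence, if a test network satisfies $\CMS\leq K\Gamma_m/r$ for all $P>1$, then every class containing these networks has loss factor at least $r$.

\subsection{Networks of Degree $d$}
\begin{thm}\label{thm:degree}
For every $d\geq2$, the loss factor of the networks of degree $d$ is exactly $d$. More precisely:
\begin{itemize}
\item[(i)] Every network of degree $d$ satisfies
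\begin{align*}
\CMS\geq\frac Cd-\frac32(N+1)\log(2N).
\end{align*}
\item[(ii)] For every $D\geq1$ there is a test network of degree $d$, with $K=d^D$, such that for all $P>1$,
\begin{align*}
\CMS\leq\left(\frac1d+2^{-D}\right)K\Gamma_d.
\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:degree}. For (ii), we arrange that at each hop a part must either use the scarce rate in Corollary~\ref{cor}(c) or have twice as many holders one layer earlier.

Use binary trees, and label each layer by $[1:d]^D$. A \emph{line in direction $l$} is a set of $d$ labels that agree outside coordinate $l$. In hop $l$, each such line forms a triangular block, ordered by coordinate $l$. Each hop has $K/d$ blocks, and the network has degree $d$.

Let $R$ be achievable by message splitting, and fix $V$ with $R_V>0$. For $l=D,\dots,0$, we construct sets $Q_l\subseteq V_l$ whose labels $x$ have pairwise distinct suffixes $(x_{l+1},\dots,x_D)$. Let $Q_D$ consist of one label of $V_D$.

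Given $Q_l$, its labels lie in distinct blocks of hop $l$. By Corollary~\ref{cor}(a), each of these blocks has a transmitter in $V$. Choose two such transmitters from the block if possible, and the only one otherwise. Let $Q_{l-1}$ be the set of chosen labels. Labels chosen in one block differ in coordinate $l$, and labels chosen in different blocks differ in a later coordinate. The suffix property therefore persists.

Let $e_l$ be the number of these blocks that have only one transmitter in $V$. Then $|Q_{l-1}|=2|Q_l|-e_l$. Summing Corollary~\ref{cor}(c) over the blocks of hop $l$ gives $\tot{e_l}\leq K\Gamma_d/d$. Hence
\begin{align*}
\tot{|Q_l|}\leq\frac12\tot{|Q_{l-1}|}+\frac{K\Gamma_d}{2d}.
\end{align*}
We have $R=\tot{|Q_D|}$, and $\tot{|Q_0|}\leq K\Gamma_d$ by (\ref{storage}). Iterating the recursion proves (ii). Since $D$ is arbitrary, the loss factor is at least $d$, and by (i) it is at most $d$.
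\end{proof}

A loss of order $d$ needs only polynomial power on the unit-gain links. If $2^D\geq d$ and $P\geq d^2$, then $\Gamma_d\leq\frac32\log P$, so the network in (ii) has $C\geq(d/6)\CMS$.

\subsection{Networks with $N$ Relays}
To lose a factor of order $d$, the previous construction uses more than $d^{\log d}$ relays. Complement blocks lead to much smaller networks. To cross such a block cheaply, a part must mostly keep its labels, and each of its labels needs a partner in the same block. We vary the blocks from hop to hop so that no small set of labels can keep supplying partners.

\begin{thm}\label{thm:size}
For every integer $\sigma\geq12$ there is a layered test network with $O(4^\sigma\sigma^4)$ relays such that, for all $P>1$,
\begin{align*}
\CMS\leq3\cdot2^{-\sigma}K\Gamma_m,\qquad m=64\sigma^22^\sigma.
\end{align*}
Consequently, the loss factor of the networks with at most $N$ relays is $\Omega(\sqrt N/\log^2N)$.
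\end{thm}

\begin{proof}
Set
\begin{align}\label{parameters}
\begin{gathered}
s=2^\sigma,\qquad T=64\sigma,\qquad D=T\sigma,\\
m=Ds,\qquad K=200sm.
\end{gathered}
\end{align}
Given $T$ partitions of $[1:K]$ and a set $U\subseteq[1:K]$, let $\nu(U)$ count the pairs $(x,\tau)$ such that $x\in U$ shares its class in partition $\tau$ with another element of $U$. Appendix~\ref{app:partitions} shows that there are $T$ partitions into classes of size $m$ for which
\begin{align}\label{expansion}
\nu(U)\leq T|U|/8\quad\text{whenever }|U|\leq2s.
\end{align}
Let the $D$ hops use these partitions cyclically, and let each class form a complement block. Use stars for the trees. The network is layered and has $(D+2)K=O(4^\sigma\sigma^4)$ relays.

Let $R$ be achievable by message splitting, and fix $V$ with $R_V>0$. Define
\begin{align*}
e_l=\sum_{\text{blocks of hop }l}\frac{|B\setminus A|}{|A\cup B|},\qquad e=\sum_{l=1}^De_l.
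\end{align*}
We claim that
\begin{align}\label{dichotomy}
|V_0|>s\quad\text{or}\quad e>\tfrac12.
\end{align}
Suppose that both inequalities fail. Put $U_i=V_i\cup\dots\cup V_D$, so that $U_0\supseteq\dots\supseteq U_D\neq\emptyset$.

\emph{1) Few new labels appear.} Every block of hop $l$ satisfies $|B\setminus A|\leq e_l|A\cup B|$. Summing over the blocks gives, for $l>i$,
\begin{align*}
|V_l\setminus V_{l-1}|\leq e_l|V_{l-1}\cup V_l|\leq e_l|U_i|.
\end{align*}
Every label of $U_i\setminus V_i$ lies in $V_l\setminus V_{l-1}$ for some $l>i$. Thus $|U_i|-|V_i|\leq e|U_i|\leq|U_i|/2$, that is,
\begin{align}\label{half}
|U_i|\leq2|V_i|\quad\text{for all }i.
\end{align}
In particular, $|U_i|\leq|U_0|\leq2s$, so (\ref{expansion}) applies to every $U_i$.

\emph{2) The remaining labels die out.} Let $i+T\leq D$ and $l\in[i+1:i+T]$. By Corollary~\ref{cor}(a), each $x\in V_l$ shares its block of hop $l$ with some $y\in V_{l-1}$ that it hears. Since the block is a complement block, $y\neq x$. Both labels lie in $U_i$. These $T$ hops use each partition once, so (\ref{expansion}) and (\ref{half}) give
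\begin{align*}
\frac{T|U_i|}8\geq\nu(U_i)\geq\sum_{l=i+1}^{i+T}|V_l|\geq\frac{T|U_{i+T}|}2.
\end{align*}
Hence $|U_{i+T}|\leq|U_i|/4$. After $\sigma$ rounds we get $|U_D|\leq2s/4^\sigma<1$. This contradicts $U_D\neq\emptyset$ and proves (\ref{dichotomy}).

\emph{3) Combining the bounds.} By (\ref{dichotomy}), we have $1\leq|V_0|/s+2e$ whenever $R_V>0$. The network has $DK/m=K/s$ blocks in total, so Corollary~\ref{cor}(d) gives $\tot e\leq K\Gamma_m/s$. Together with (\ref{storage}), this yields
\begin{align*}
R\leq\frac{\tot{|V_0|}}s+2\tot e\leq\frac{3K\Gamma_m}s.
\end{align*}
For large $N$, take the largest $\sigma$ whose network has at most $N$ relays. The loss factor is then at least $s/3=\Omega(\sqrt N/\log^2N)$.
\end{proof}

\subsection{Networks with Few Hops}
Layered networks with two hops have loss factor $1$ \cite{chern}. The next theorem finds the depth at which the factor stops being finite.

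\begin{thm}\label{thm:hops}
Every layered network with three hops satisfies
\begin{align*}
\CMS\geq C/2-(N+2)\log(N+1).
\end{align*}
The loss factor of the layered networks with four hops is infinite.
\end{thm}

\begin{proof}
The first statement is proved in Appendix~\ref{app:three}. For the second, take a test network with stars and $D=1$, which has four hops. Fix $m\geq2$ and use the labels $[1:m]^m$, so that $K=m^m$. Let receiver $y$ hear transmitter $x$ exactly when $x\leq y$ in every coordinate. This gain matrix is triangular in lexicographic order with ones on the diagonal, so it is invertible.

Consider a line of receivers in direction $i$. List them by decreasing $i$th coordinate, and let $c$ be the gain vector of the first. For a receiver $y$ on the line,
\begin{align*}
E_y=\{x:x_i>y_i,\ x_{i'}\leq y_{i'}\text{ for all }i'\neq i\}.
\end{align*}
These sets increase along the list. Hence $V$ is exposed if $y\in V_1$ and $V_0\cap E_y=\emptyset$.

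For a fixed $y$, the sets $E_y$ of the $m$ directions are pairwise disjoint. Every $V$ with $R_V>0$ has some $y\in V_1$, and is therefore exposed for at least $m-|V_0|$ lines. There are $K$ lines in total. Summing (\ref{bound}) over them gives
\begin{align*}
mR-\tot{|V_0|}\leq K\Gamma_K.
\end{align*}
By (\ref{storage}), $\CMS\leq2K\Gamma_K/m$. The loss factor is thus at least $m/2$ for every $m$.
\end{proof}

%----------------------------------------------------
\section{Conclusion}
We have bounded the rate of every scheme in which the relays of a Gaussian unicast network forward only decoded parts of the message. Up to additive terms depending on $N$, the worst-case loss factor is exactly $d$ for degree $d$, and it is $\Omega(\sqrt N/\log^2N)$ for $N$ relays. For layered networks it is finite up to three hops and infinite at four. No refinement of the splitting, the relay order or the channel codes can therefore guarantee a constant fraction of capacity in all networks. Such a guarantee requires relays that forward something else, as in \cite{adt,nnc,ddf}. The exact growth in $N$, the exact factor for three hops and the loss in reciprocal networks remain open.

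\appendices
%----------------------------------------------------
\section{Achievable Rate for Degree $d$}\label{app:degree}
We separate the transmitters with signature vectors, as in topological interference management \cite{jafar}. We then route over the resulting broadcast channels, in the spirit of \cite{kannan}.

\subsection{Signaling}
Let $t_j=j/N$ for $j\in[0:N]$. Node $j$ sends a symbol $W_j$ of power at most $P$ over $d$ channel uses, as
\begin{align*}
W_j\,(1,t_j,\dots,t_j^{d-1}).
\end{align*}
Suppose that $k$ hears $j$. Let $f(t)=\prod_i(t-t_i)/(t_j-t_i)$, where $i$ ranges over the other nodes heard by $k$. This polynomial has degree at most $d-1$, and the absolute values of its coefficients sum to at most $(2N)^{d-1}$. By combining its $d$ outputs with these coefficients, node $k$ obtains $g_{jk}W_j$ plus Gaussian noise of variance at most $\kappa=(2N)^{2d-2}$. Each node thus has an interference-free broadcast channel to the nodes that hear it.

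\subsection{Codebooks}
Define
\begin{align*}
a_{jk}=\frac12\log\left(1+\frac{g_{jk}^2P}{(N+1)\kappa}\right).
\end{align*}
List the nodes that hear $j$ as $k_1,k_2,\dots$, by decreasing $|g_{jk}|$. With noise variance $\kappa$, superposition coding \cite{egk} achieves rates $r_1,r_2,\dots$ to these nodes with power
\begin{align*}
\sum_i\frac{\kappa}{g_{jk_i}^2}\left(2^{2r_i}-1\right)2^{2\sum_{i'>i}r_{i'}}.
\end{align*}
There are at most $N+1$ terms. Each is at most $P/(N+1)$ provided that
\begin{align}\label{nested}
\sum_{i'\geq i}r_{i'}\leq a_{jk_i}\quad\text{for all }i.
\end{align}
Hence all rates that satisfy (\ref{nested}) are achievable.

\subsection{Routing}
For each node $j$, form a path $j\to(j,1)\to(j,2)\to\cdots$ in which the edge entering $(j,i)$ has capacity $a_{jk_i}$. Add an edge of infinite capacity from $(j,i)$ to $k_i$. In any flow from the source to the destination, the amounts on these added edges satisfy (\ref{nested}).

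Consider a finite cut of this graph, and let $\Omega$ be the set of original nodes on its source side. If $j\in\Omega$ and $k_i\notin\Omega$, then $(j,i)$ is on the destination side. One of the first $i$ edges of the path of $j$ is therefore cut, and its capacity is at least $a_{jk_i}$. So the maximum flow $F$ satisfies
\begin{align*}
F\geq\min_\Omega\sum_{j\in\Omega}\max_{k\notin\Omega}a_{jk}.
\end{align*}
Decompose the flow into simple paths, and assign one message part per transmission block to each path. Every relay on the path decodes that part and forwards it in the next block. This is a message-splitting code, and with many blocks it shows that $\CMS\geq F/d$.

\subsection{Comparison with the Cut-Set Bound}
By (\ref{cutset}) and Hadamard's inequality, every $\Omega$ satisfies
\begin{align*}
C&\leq\sum_{j\in\Omega}\tfrac12\log\Big(1+(N+1)^2P\max_{k\notin\Omega}g_{jk}^2\Big)\\
&\leq\sum_{j\in\Omega}\Big(\max_{k\notin\Omega}a_{jk}+\tfrac12\log\big((N+1)^3\kappa\big)\Big).
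\end{align*}
Since $N+1\leq2N$, this gives
\begin{align*}
C\leq F+\tfrac12(2d+1)(N+1)\log(2N).
\end{align*}
Dividing by $d$ proves Theorem~\ref{thm:degree}(i).

%----------------------------------------------------
\section{Existence of the Partitions}\label{app:partitions}
Property (\ref{expansion}) is an expansion property of the kind used for expander codes \cite{sipser}, and we prove it by the usual random construction. With the parameters (\ref{parameters}) and $\sigma\geq12$,
\begin{align*}
4K=51200\,\sigma^2s^2\leq s^4=2^{T/16}.
\end{align*}

Choose the $T$ partitions independently and uniformly. Fix a set $U$ of size $u\in[1:2s]$. In each partition, place the elements of $U$ one at a time. Call a placement a \emph{collision} if it falls in a class that already contains an element of $U$. Given all earlier placements, a collision has probability at most
\begin{align*}
\frac{2sm}{K-2s}\leq\frac1{99}.
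\end{align*}
A class that contains $b\geq2$ elements of $U$ accounts for $b-1\geq b/2$ collisions. Hence $\nu(U)>Tu/8$ requires at least $Tu/16$ collisions among the $Tu$ placements. Since $16\exp(1)/99<1/2$, this has probability at most
\begin{align*}
\binom{Tu}{Tu/16}99^{-Tu/16}\leq2^{-Tu/16}\leq(4K)^{-u}.
\end{align*}
There are at most $K^u$ sets of size $u$. Thus (\ref{expansion}) fails with probability at most $\sum_{u\geq1}4^{-u}=1/3$, and suitable partitions exist.

%----------------------------------------------------
\section{Achievable Rate for Three Hops}\label{app:three}
We use polymatroid intersection as in \cite{chern}. Let $\mathcal L_1$ and $\mathcal L_2$ be the two relay layers, and define
\begin{align*}
J=\left\{j\in\mathcal L_1:\tfrac12\log(1+g_{0j}^2P)\geq C/2\right\}.
\end{align*}
At any rate below $C/2$, every relay in $J$ can decode the whole message. These relays then act as one multi-antenna transmitter of total power $P$, and the rest of $\mathcal L_1$ stays silent. For $S\subseteq\mathcal L_2$, let $G_{J,S}=(g_{jk})_{j\in J,k\in S}$ and
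\begin{align*}
\phi(S)&=\tfrac12\log\det\left(I+\tfrac PNG_{J,S}G_{J,S}^{\mathsf T}\right),\\
\psi(S)&=\tfrac12\log\Big(1+P\sum_{k\in S}g_{k,N+1}^2\Big).
\end{align*}

The dirty paper region of a Gaussian broadcast channel contains the region of its dual multiple-access channel for every division of the total power \cite{vishwanath}. The relays in $J$ can therefore deliver independent parts to the relays $k\in\mathcal L_2$ at rates $r_k$ whenever $\sum_{k\in S}r_k\leq\phi(S)$ for all $S$. These parts can be forwarded to the destination whenever $\sum_{k\in S}r_k\leq\psi(S)$ for all $S$.

Both $\phi$ and $\psi$ are polymatroid rank functions. By Edmonds's intersection theorem \cite{edmonds}, the largest sum rate that meets both sets of constraints is
\begin{align*}
R^*=\min_{S\subseteq\mathcal L_2}\left[\phi(\mathcal L_2\setminus S)+\psi(S)\right].
\end{align*}
Hence $\CMS\geq\min\{C/2,R^*\}$.

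Now apply (\ref{cutset}) with $\Omega=\{0\}\cup J\cup S$. The matrix $G_\Omega$ is block diagonal, with one block for each hop. The three blocks contribute at most
\begin{gather*}
C/2+\log(N+1),\\
\phi(\mathcal L_2\setminus S)+|J|\log(N+1),\\
\psi(S)+\log(N+1),
\end{gather*}
respectively. The first of these bounds uses the definition of $J$. Adding them and minimizing over $S$ gives $R^*\geq C/2-(N+2)\log(N+1)$. This proves the first statement of Theorem~\ref{thm:hops}.

\end{document}
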